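\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\Hm}[1]{H^{#1}_{\rm mix}}
\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{Self-consistent bi-orthogonal decomposition of high-dimensional functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study expansions of a function of $d$ variables in products of
one-dimensional modes computed from the function itself. For the recursive
$L^2$ bi-orthogonal decomposition on the Tensor-Train tree, we prove that the
worst-case convergence exponent under mixed smoothness $s$ is asymptotic to
$\sqrt{s/(2d)}$ as $d\to\infty$. We then remove this loss by letting the
function select the inner products in which it is decomposed. The resulting
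self-consistent expansion has $N$-term error at most $N^{-s}[u]_s$ in every
dimension. Here $[u]_s$, which may itself grow with $d$, is the least mixed
smoothness norm of $u$ over all one-dimensional bases and normalized weights.
For each function, these expansions attain every algebraic rate below the best
rate of downward closed expansions in arbitrary product bases. In
finite-dimensional spaces the decomposition is unique. For fixed $s$, modes
satisfying the error bound up to a factor two can be computed from a
Tensor-Train representation in polynomial time, in exact arithmetic. Finally,
we prove a Gronwall inequality for $[u]_s$, $s\leq 1/(2q)$, for evolution
equations with dissipative one-dimensional terms and summable bounded separable
interactions among at most $q$ variables. It requires no differentiability of
the data.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Functions of many variables are the unknowns of kinetic equations, of many-body
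quantum dynamics and of parametric partial differential equations (PDEs). Two
families of methods represent them by sums of products of univariate functions.
Sparse grids \cite{BG,CD} fix the univariate bases in advance and retain few
products. Their convergence exponent does not depend on the dimension, provided
the function has mixed smoothness in the chosen bases. Tensor methods
\cite{HOSVD,Oseledets} compute the bases from the function, and so need no such
prior knowledge. It is natural to ask whether one method can have both
properties.

A candidate is the recursive bi-orthogonal decomposition on which Dektor and
Venturi \cite{DV} built their dynamically orthogonal PDE solver. Related
constructions appear in \cite{Salmi,Batselier,Azaiez}. One separates the first
variable by a Schmidt decomposition, decomposes each remaining mode separately,
and discards the branches of small amplitude. In \cite{DV} the truncation error
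is expressed through the discarded amplitudes, and it is suggested that singular
value estimates \cite{GL} should turn this identity into a sharp bound in terms
of smoothness. Applied level by level, such estimates give an exponent of order
$s/d$ for smoothness $s$ in dimension $d$.

In this paper we show that the true exponent is different, and we construct a
decomposition that does have both properties. There are three main results.
\begin{enumerate}
\item For the $L^2$ recursion on the Tensor-Train (TT) tree, the worst-case
exponent on the unit ball of the mixed Sobolev space $\Hm{s}$ is asymptotic to
$\sqrt{s/(2d)}$ for fixed $s$ and $d\to\infty$ (Theorem \ref{thm:sqrt}). This is
better than thresholding the core of the higher-order singular value
decomposition (HOSVD), but it still tends to zero.

\item For $s>0$, every nonzero tensor with finite-dimensional factors has
exactly one representation
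\[
u=(\rho_1^s\otimes\cdots\otimes\rho_d^s)\,v
\]
in which $\rho_j$ is the normalized correlation operator of $v$ in the $j$th
variable. This representation minimizes a mixed smoothness norm over all bases
and normalized weights. The minimum, denoted by $[u]_s$, is also attained in
infinite dimensions whenever it is finite (Theorem \ref{thm:sc}). The
eigenfunctions of the $\rho_j$ give the $N$-term error bound $N^{-s}[u]_s$
(Theorem \ref{thm:error}). As $s$ varies, they match the best sparse grid
exponent of the individual function up to an arbitrarily small loss (Corollary
\ref{cor:best}). After discretization with $n$ basis functions per variable, and
for fixed $s$, an iteration of $O(d^3\log^3(nd))$ steps involving only
one-dimensional eigenvalue problems reaches the minimum up to a factor two
(Theorem \ref{thm:alg}).

\item For $s\leq 1/(2q)$, the quantity $[u]_s$ is propagated by evolution
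equations with dissipative one-dimensional terms and summable bounded separable
interactions among at most $q$ variables (Theorem \ref{thm:pde}). The estimate
involves neither the one-dimensional terms nor any derivative of the data.
\end{enumerate}

Earlier convergence results for tensor formats on Sobolev classes
\cite{SU,GH,BNS} proceed by bounding the ranks of matricizations.
Quasi-optimality results for singular value truncation
\cite{HOSVD,Oseledets,FG,CC} also concern these ranks, whereas we count
separated terms. The best possible error with $N$ separated terms on the unit
ball of $\Hm{s}$ has exact order $N^{-sd/(d-1)}$. The upper bound is due to
Temlyakov (see \cite{BT}) and uses the known Fourier basis, and the lower bound
is due to Malykhin \cite{Malykhin}.

Our minimization problem has relatives in other fields. It resembles Lewis'
change of density \cite{Lewis}, and alternating local rescaling is the basic tool
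of tensor scaling \cite{VDM,BFGOWW}. For unit $u$, the number $s^{-1}\log[u]_s$
is the Petz--R\'enyi divergence of order $1+2s$ of $u$ from the nearest product
state. Burri \cite{Burri} studied this minimization, its fixed points and its
alternating solution for two parties, and related multipartite functionals appear
in \cite{Vrana}. To our knowledge, the three results above are new. They concern
the representation of functions and of PDE solutions. We do not prove convergence
of the time propagator of \cite{DV}.

The remainder of the paper has four parts. Section \ref{sec:rec} analyzes the
recursive decomposition. Section \ref{sec:sc} develops the self-consistent
decomposition, its error estimates and its computation. Section \ref{sec:pde}
treats evolution equations, and Section \ref{sec:sum} collects the conclusions.

\section{Recursive bi-orthogonal decomposition of functions with mixed smoothness}
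\label{sec:rec}

Let $H_1,\dots,H_d$, $d\geq2$, be separable Hilbert spaces, all real or all
complex, and let $H=H_1\otimes\cdots\otimes H_d$. An operator on $H_j$ acts on
$H$ through the $j$th factor. We may regard $u\in H$ as a Hilbert--Schmidt
operator $X$ from the remaining variables into $H_j$. We call $XX^*$ the
\emph{correlation operator} of $u$ in the variable $x_j$, and for $u\neq0$ we set
$\rho_j(u)=XX^*/\|u\|^2$. Thus
\[
\langle u,Bu\rangle=\|u\|^2\tr(\rho_j(u)B)
\qquad\text{for every bounded operator $B$ on $H_j$.}
\]

The recursion of \cite{DV} on the TT tree starts from $u$ at the root. Suppose
that a node at level $j-1$ carries a function $\Psi_{i_1\cdots i_{j-1}}$ of
$x_j,\dots,x_d$. Its Schmidt decomposition
\[
\Psi_{i_1\cdots i_{j-1}}=\sum_{i_j}\psi_{i_1\cdots i_j}\otimes\Psi_{i_1\cdots i_j}
\]
defines the children of the node. The modes $\psi_{i_1\cdots i_j}\in H_j$ are
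orthonormal eigenfunctions of the correlation operator in $x_j$, with eigenvalues
$\|\Psi_{i_1\cdots i_j}\|^2>0$. We call these eigenvalues the \emph{energies} of
the children. After $d-1$ levels we obtain the orthogonal series
\begin{equation}
u=\sum_{i_1,\dots,i_{d-1}}\psi_{i_1}\otimes\psi_{i_1i_2}\otimes\cdots\otimes
\psi_{i_1\cdots i_{d-1}}\otimes\Psi_{i_1\cdots i_{d-1}}.
\label{series}
\end{equation}
Its terms, the \emph{leaves}, have amplitudes
$\Lambda=\|\Psi_{i_1\cdots i_{d-1}}\|$. The thresholding rule of \cite{DV}
retains exactly the leaves whose amplitude is at least a given number. Let
$\mathcal E_N(u)$ be the error made by retaining the $N$ largest leaves.
Stechkin's inequality (see \cite{CD}) states that, for $\gamma>0$,
\begin{equation}
\mathcal E_N(u)\leq N^{-\gamma}\Big(\sum\Lambda^p\Big)^{1/p},
\qquad p=\frac{2}{1+2\gamma}.
\label{stechkin}
\end{equation}

In the rest of this Section, $H_j=L^2(\mathbb T)$ and $e_1,e_2,\dots$ is the real
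trigonometric basis ordered by frequency. With $\widehat u_k$ denoting the
coefficient of $e_{k_1}\otimes\cdots\otimes e_{k_d}$, we use the norm
\[
\|u\|_{\Hm{s}}^2=\sum_{k\in\mathbb N^d}(k_1\cdots k_d)^{2s}|\widehat u_k|^2 .
\]
Let $\gamma(s,d)$ be the supremum of all $\gamma$ for which
$\mathcal E_N(u)\leq CN^{-\gamma}\|u\|_{\Hm{s}}$, with $C$ independent of $N$, of
$u$, and of the choice of modes at multiple eigenvalues.

\begin{theorem}
\label{thm:sqrt}
For all $s>0$ and $d\geq2$,
\begin{equation}
\left(\sqrt{\frac{2(d-1)}{s}}+\frac1s\right)^{-1}\leq\gamma(s,d)\leq
\sqrt{\frac{s}{2(d-1)}}+\frac{2s}{d-1}.
\label{sqrt}
\end{equation}
In particular, $\gamma(s,d)\sim\sqrt{s/(2d)}$ for fixed $s$ as $d\to\infty$.
\end{theorem}

We prove the two inequalities in turn. The constants $C$ below depend only on $s$
and $d$.

\subsection{Error analysis}

Assume $\|u\|_{\Hm{s}}\leq1$. We give each node other than the root a label
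$(a,b)$ of nonnegative integers. Its energy lies in $(2^{-a-1},2^{-a}]$, and the
number of children of its parent with energy in this same interval lies in
$[2^b,2^{b+1})$. The \emph{type} of a leaf is the sequence of labels $(a_j,b_j)$,
$1\leq j\leq d-1$, along its branch.

Fix a type that occurs, and put $n_j=2^{b_j}$. Call a node at level $j$
\emph{matching} if the labels along its branch are the first $j$ labels of the
type. Let $T_j$ be the total energy of the matching nodes at level $j$, so that
$1\geq T_1\geq\cdots\geq T_{d-1}>0$.

\begin{lemma}
\label{lem:type}
For $1\leq j\leq d-1$ and all integers $m_1,\dots,m_j\geq0$,
\[
T_j\leq\sum_{i=1}^j\frac{2m_i}{n_i}\,T_i+\prod_{i=1}^j(m_i+1)^{-2s}.
\]
\end{lemma}

\begin{proof}
Let $Q_i$ be the orthogonal projection, acting on the first $i$ variables, onto
the span of the products of modes along the branches of the matching nodes at
level $i$. Then $T_i=\|Q_iu\|^2$. Set $Q_0=I$. Let $R_i$ be the projection in
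$x_i$ that removes $e_1,\dots,e_{m_i}$.

Consider a matching node at level $i-1$, carrying the function $\Psi$, and let
$\Pi$ project $H_i$ onto the modes of its matching children. If there are such
children, there are at least $n_i$ of them, and their energies differ by a factor
less than two. Hence the largest squared singular value of $\Pi\Psi$, taken
between $x_i$ and the later variables, is at most $2\|\Pi\Psi\|^2/n_i$. The same
bound holds for $\Pi M$, where $M=R_{i+1}\cdots R_j\Psi$, because these
projections act on the later variables. Moreover, $\Pi M$ is within $\|R_iM\|$ of
$\Pi(I-R_i)M$, which has rank at most $m_i$. By the Eckart--Young theorem,
\[
\|\Pi M\|^2\leq\frac{2m_i}{n_i}\|\Pi\Psi\|^2+\|R_iM\|^2 .
\]
Summing over the matching nodes at level $i-1$ gives
\[
\|Q_iR_{i+1}\cdots R_ju\|^2\leq\frac{2m_i}{n_i}T_i+\|Q_{i-1}R_i\cdots R_ju\|^2 .
\]
We apply this for $i=j,j-1,\dots,1$, and note that
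$\|R_1\cdots R_ju\|^2\leq\prod_{i\leq j}(m_i+1)^{-2s}$.
\end{proof}

\begin{proof}[Proof of the first inequality in \eqref{sqrt}]
Denote its left-hand side by $\gamma_0$, and write $x_+=\max(x,0)$. Put
\[
\tau_j=\log(2/T_j),\qquad \tau=\tau_{d-1},\qquad \nu_j=\big(\log(n_j/(4d))\big)_+ .
\]
In Lemma \ref{lem:type} choose $m_i=\lfloor n_iT_j/(4dT_i)\rfloor$. The sum is then
at most $T_j/2$, and $m_i+1\geq\max\{1,n_iT_j/(4dT_i)\}$. Taking logarithms, we find
$\sum_{i\leq j}(\nu_i+\tau_i-\tau_j)_+\leq\tau_j/(2s)$. Using this for the largest
$j$ with $\tau_j\leq t$, we obtain
\begin{equation}
\sum_{i:\,\tau_i\leq t}(\nu_i+\tau_i-t)_+\leq\frac{t}{2s},\qquad 0\leq t\leq\tau.
\label{triangles}
\end{equation}
Let $\nu_i'=\min(\nu_i,\tau-\tau_i)$. Integrating \eqref{triangles} over $[0,\tau]$
gives $\sum_i(\nu_i')^2\leq\tau^2/(2s)$. Evaluating it at $t=\tau$ gives
$\sum_i(\nu_i-\nu_i')\leq\tau/(2s)$. By the Cauchy--Schwarz inequality,
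\[
\sum_{i=1}^{d-1}\nu_i\leq\tau\sqrt{\frac{d-1}{2s}}+\frac{\tau}{2s}=\frac{\tau}{2\gamma_0}.
\]
The number $K$ of leaves of the given type therefore satisfies
\[
K\leq\prod_{i}(2n_i)\leq C\,T_{d-1}^{-1/(2\gamma_0)}.
\]
With $a=a_{d-1}$ we also have $T_{d-1}\geq K2^{-a-1}$, and so
$K\leq C2^{a/(1+2\gamma_0)}$. Since $b_j\leq a_j\leq a$, at most $(a+1)^{2d}$ types
share the value $a$. For $0<\gamma<\gamma_0$ and $p=2/(1+2\gamma)$ it follows that
\[
\sum\Lambda^p\leq C\sum_{a\geq0}(a+1)^{2d}\,2^{a/(1+2\gamma_0)-a/(1+2\gamma)}<\infty .
\]
This bound is independent of $u$, and \eqref{stechkin} completes the proof.
\end{proof}

\subsection{An example: a smooth function spread over many branches}
\label{sec:example}

\begin{proof}[Proof of the second inequality in \eqref{sqrt}]
Let $n\geq4$ be a power of two and $E={\rm span}\{e_2,\dots,e_{n+1}\}$. A Hadamard
matrix provides an orthonormal basis $f_1,\dots,f_n$ of $E$ with
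$|\langle f_a,e_k\rangle|^2=1/n$ for $2\leq k\leq n+1$. We construct a function
that forces the recursion to use this basis at every level. For
$1\leq l\leq d-1$ set
\[
t_l=4s+\sqrt{2sl},\qquad T_l=n^{-t_l}.
\]
For $j<l$ let $m_{jl}$ be the least power of two that is at least
$\max\{1,nT_l/T_j\}$. It divides $n$. Put $h_{jl}(x)=e_{2+(x\bmod m_{jl})}$ and
\[
u=\sum_{l=1}^{d-1}\sqrt{\frac{T_l}{n}}\sum_{x=1}^n
h_{1l}(x)\otimes\cdots\otimes h_{l-1,l}(x)\otimes B_le_{x+1}\otimes
e_1^{\otimes(d-1-l)}\otimes e_{ln+x}.
\]
The operators $B_j$ on $E$ are defined in the order $j=d-1,\dots,1$. Let
$c_j=4^{d-j}$, let $D_j$ be diagonal in the basis $(f_a)$ with distinct entries in$[2c_j,3c_j]$, and set
\[
S_j=\sum_{l>j}\frac{T_l}{T_j}\sum_{x=1}^n\|B_le_{x+1}\|^2\,h_{jl}(x)h_{jl}(x)^*,
\qquad B_j=(D_j-S_j)^{1/2}.
\]
Each value of $h_{jl}$ occurs $n/m_{jl}\leq T_j/T_l$ times. By induction,
$\|S_j\|\leq\sum_{l>j}3c_l\leq c_j$, and hence $c_jI\leq B_j^2\leq3c_jI$.

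The last factors of the terms of $u$ are distinct basis functions. Therefore
\[
\|u\|_{\Hm{s}}^2\leq C\sum_lT_l\Big(n^2\prod_{j<l}m_{jl}\Big)^{2s}.
\]
By concavity, $t_l-t_j\geq(l-j)\sqrt{s/(2l)}$. It follows that
$\sum_{j<l}(1-t_l+t_j)_+\leq\sqrt{l/(2s)}$, and so
$\prod_{j<l}m_{jl}\leq2^dn^{\sqrt{l/(2s)}}$. The definition of $t_l$ now gives
$\|u\|_{\Hm{s}}\leq C$.

Next, let $j\leq d-1$ and contract $u$ with $f_{a_1},\dots,f_{a_{j-1}}$ in the
first $j-1$ variables. The last factors eliminate all cross terms from the
correlation operator in $x_j$. The terms with $l\geq j$ contribute
\[
n^{-j}T_j(B_j^2+S_j)=n^{-j}T_jD_j .
\]
The terms with $l<j-1$ vanish, because $e_1\perp E$. If $j\geq2$, those with
$l=j-1$ contribute $n^{1-j}T_{j-1}\|B_{j-1}f_{a_{j-1}}\|^2e_1e_1^*$, and this
eigenvalue exceeds all the others.

By induction on $j$, all the positive eigenvalues at these nodes are simple and
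$f_1,\dots,f_n$ are among the modes. Thus \eqref{series} has $n^{d-1}$ leaves of
energy at least $n^{1-d}T_{d-1}$. For $N=n^{d-1}/2$ we get
$\mathcal E_N(u)^2\geq n^{-t_{d-1}}/2$. Letting $n\to\infty$ proves that
$\gamma(s,d)\leq t_{d-1}/(2(d-1))$.
\end{proof}

\paragraph{Remark} The HOSVD uses the eigenfunctions of $\rho_j(u)$ in every
branch, and does worse in high dimensions. For $d\geq3$, let $D$ be diagonal in
$(f_a)$ with distinct entries in $[1,2]$, let $B=(D-e_2e_2^*)^{1/2}$, and take
\[
u=n^{-2s-1/2}\Big(e_2^{\otimes(d-1)}\otimes e_1+\sum_{l=1}^{d-1}\sum_{x=1}^n
e_1^{\otimes(l-1)}\otimes Be_{x+1}\otimes e_1^{\otimes(d-1-l)}\otimes e_{ln+x}\Big).
\]
Then $\|u\|_{\Hm{s}}\leq C$. For $j<d$, the operator $\rho_j(u)$ is proportional to
$D+ce_1e_1^*$ with $c>2$. The energy $n^{-4s-1}$ of the first term is thus spread
evenly over $n^{d-1}$ fibers of the core. The exponent of the thresholded HOSVD is
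therefore at most $(4s+1)/(2(d-1))$.

\section{Self-consistent bi-orthogonal decomposition}
\label{sec:sc}

In the examples above, the $L^2$ correlation operator ranks directions in $x_j$ by
energy alone. It ignores how costly the attached functions of the other variables
are to expand. We shall measure this cost by weights, and determine the weights of
all variables simultaneously.

Fix $s>0$. A \emph{weight} is a positive semidefinite operator of trace one. For
weights $\pi_j$ on $H_j$ write $\bm\pi^s=\pi_1^s\otimes\cdots\otimes\pi_d^s$. A
\emph{representation} of $u$ is an identity $u=\bm\pi^sv$ with $v\in H$. We define
\begin{equation}
[u]_s=\inf\{\|v\|:u=\bm\pi^sv\}\in[\,\|u\|,\infty\,].
\label{def}
\end{equation}
A representation of $u\neq0$ is \emph{self-consistent} if
\begin{equation}
\pi_j=\rho_j(v),\qquad j=1,\dots,d.
\label{selfc}
\end{equation}
The \emph{modes} of a representation are the orthonormal eigenfunctions
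$\psi_{j,k}$ of $\pi_j$, with eigenvalues $w_{j,1}\geq w_{j,2}\geq\cdots$. Under
\eqref{selfc}, the coefficients of $u$ along $\psi_{j,1},\psi_{j,2},\dots$ are
mutually orthogonal for the Hilbert norm $\|\bigotimes_{i\neq j}\pi_i^{-s}\cdot\|$.
Each variable is thus separated by an ordinary bi-orthogonal decomposition, in an
inner product supplied by the other variables.

\subsection{Existence and uniqueness}

We write $\|\cdot\|_p$ for the Schatten norm or quasi-norm of an operator.

\begin{lemma}
\label{lem:basic}
\begin{itemize}
\item[(i)] If $u=(A_1\otimes\cdots\otimes A_d)v$, then
$[u]_s\leq\|v\|\prod_j\|A_j\|_{1/s}$.
\item[(ii)] For bounded operators $K_j$, we have
$[(K_1\otimes\cdots\otimes K_d)u]_s\leq[u]_s\prod_j\|K_j\|$. In particular,
$[u]_s$ does not change when the spaces $H_j$ are enlarged.
\item[(iii)] The functional $[\,\cdot\,]_s$ is lower semicontinuous on $H$, and the
infimum \eqref{def} is attained when it is finite.
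\item[(iv)] If $H$ is finite-dimensional, then $[\,\cdot\,]_s$ is finite and continuous.
\end{itemize}
\end{lemma}

\begin{proof}
The polar decomposition writes $A_j=\|A_j\|_{1/s}\pi_j^sU_j$, with a weight $\pi_j$
and a partial isometry $U_j$. This proves (i), and (ii) follows by taking
$A_j=K_j\pi_j^s$.

For (iii), suppose that $\bm\pi_m^sv_m\to u$ and $\|v_m\|\to c<\infty$. Along a
subsequence, $\pi_{j,m}^{2s}\to W_j$ in the weak operator topology. The tensor
products converge in the same sense, since they are uniformly bounded and converge
on elementary tensors. The max--min principle and Fatou's lemma show that $W_j$ is
compact with $\|W_j^{1/2}\|_{1/s}\leq1$. For $g\in H$, passing to the limit in
$|\langle\bm\pi_m^sv_m,g\rangle|\leq\|v_m\|\,\|\bm\pi_m^sg\|$ gives
\[
|\langle u,g\rangle|\leq c\,\|(W_1^{1/2}\otimes\cdots\otimes W_d^{1/2})g\|.
\]
By the Riesz theorem, $u=(\bigotimes_jW_j^{1/2})v$ with $\|v\|\leq c$. Normalizing
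as in (i) proves both assertions.

For (iv), let $0<\epsilon\leq1/2$ and replace a weight $\pi$ on $H_j$ by the
invertible weight
\begin{equation}
\pi_{(\epsilon)}=(1-\epsilon)\pi+\frac{\epsilon}{\dim H_j}I,
\qquad\text{for which}\qquad
\|\pi_{(\epsilon)}^{-s}\pi^s\|\leq(1-\epsilon)^{-s}\leq e^{2s\epsilon}.
\label{reg}
\end{equation}
It follows that $[u]_s$ is the infimum of the continuous functions
$\|\bm\pi^{-s}u\|$ over invertible weights. Hence it is also upper semicontinuous.
\end{proof}

The next Lemma shows that a representation that is not self-consistent can be
improved by solving one eigenvalue problem. Put
\[
\alpha=\frac{1}{1+2s},\qquad\theta=\min(1,2s).
\]

\begin{lemma}
\label{lem:step}
Let $0\neq u=\bm\pi^sv$, fix $j$, and set
\begin{equation}
C_j=\pi_j^s\rho_j(v)\pi_j^s,\qquad\pi_j^+=C_j^\alpha/\tr C_j^\alpha .
\label{update}
\end{equation}
Then $u$ has a representation with $\pi_j$ replaced by $\pi_j^+$, the other weights
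unchanged, and $v$ replaced by a function $v^+$ such that
\[
\log\|v^+\|^2\leq\log\|v\|^2-\frac\theta4\,\|\rho_j(v)-\pi_j\|_1^2 .
\]
\end{lemma}

\begin{proof}
Assume $\|v\|=1$ and drop the index $j$. Let $\phi=\|\rho^{1/2}\pi^{1/2}\|_1$. We
claim that
\begin{equation}
\|\rho^{1/2}\pi^s\|_{2\alpha}\leq\phi^\theta .
\label{holder}
\end{equation}
Note that $1/(2\alpha)=s+1/2$. For $s\geq1/2$, the claim is H\"older's inequality for
the product $(\rho^{1/2}\pi^{1/2})\pi^{s-1/2}$. For $s<1/2$, it follows from the
three-lines theorem for Schatten norms \cite{Simon}, applied to $\rho^{1/2}\pi^z$.
Indeed, this operator has Hilbert--Schmidt norm at most one on ${\rm Re}\,z=0$, and
trace norm at most $\phi$ on ${\rm Re}\,z=1/2$.

In particular, $Z=\tr C^\alpha=\|\rho^{1/2}\pi^s\|_{2\alpha}^{2\alpha}$ is finite,
and it is positive because $u\neq0$. The function $\pi^sv$, viewed as an operator
into $H_j$, has polar decomposition $C^{1/2}U$. Set $v^+=Z^sC^{\alpha/2}U$. Then
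$(\pi^+)^sv^+=\pi^sv$ and $\|v^+\|^2=Z^{1/\alpha}\leq\phi^{2\theta}$. It remains to
apply the Fuchs--van de Graaf inequality $\phi^2\leq1-\frac14\|\rho-\pi\|_1^2$
\cite{FvG}.
\end{proof}

The following inequality will rule out spurious self-consistent representations.

\begin{lemma}
\label{lem:log}
Let $\pi$ and $\sigma$ be invertible weights on a finite-dimensional space, and let
$M=\pi^{-s}\sigma^{2s}\pi^{-s}$. Then $\tr(\pi\log M)\leq0$, with equality only if
$\sigma=\pi$.
\end{lemma}

\begin{proof}
Let $a_1\geq\cdots\geq a_n$ and $b_1\geq\cdots\geq b_n$ be the eigenvalues of $\pi$
and $\sigma$, and put $a_{n+1}=0$. Let $P_k$ project onto the first $k$ eigenvectors
of $\pi$. Taking determinants on the range of $P_k$, we have
\begin{equation}
\tr(P_k\log M)\leq\log\det(P_kMP_k)
=\log\frac{\det(P_k\sigma^{2s}P_k)}{(a_1\cdots a_k)^{2s}}
\leq2s\sum_{i\leq k}\log\frac{b_i}{a_i}.
\label{minors}
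\end{equation}
The first inequality is Jensen's inequality
$\langle e,(\log M)e\rangle\leq\log\langle e,Me\rangle$, summed over an eigenbasis of
$P_kMP_k$ in that range. The second is Cauchy interlacing. Multiplying by
$a_k-a_{k+1}$ and summing over $k$, we get
\[
\tr(\pi\log M)\leq2s\sum_ia_i\log(b_i/a_i)\leq2s\sum_i(b_i-a_i)=0 .
\]
Equality forces $b_i=a_i$ for all $i$, and equality in \eqref{minors} whenever
$a_k>a_{k+1}$. For such $k$, the compression $P_k\sigma^{2s}P_k$ then has the $k$
largest eigenvalues of $\sigma^{2s}$. Because of the spectral gap, $P_k$ is the
corresponding spectral projection of $\sigma$. Thus $\sigma=\pi$.
\end{proof}

\begin{theorem}
\label{thm:sc}
Let $s>0$ and $u\neq0$. If $[u]_s<\infty$, then $u$ has a minimizing representation,
and every minimizing representation is self-consistent. If the spaces $H_j$ are
finite-dimensional, then $u$ has exactly one self-consistent representation.
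\end{theorem}

\begin{proof}
The first assertion follows from Lemmas \ref{lem:basic} and \ref{lem:step}. Now let
$H$ be finite-dimensional. In a self-consistent representation, $v$ belongs to the
tensor product of the ranges of the $\pi_j$, and its correlation operators are
invertible on these ranges. The same is then true of $u$, so $\pi_j$ has the same
range as $\rho_j(u)$. After replacing $H_j$ by this range, we need only compare
invertible weights.

Let $u=\bm\pi^sv$, let $\sigma_j$ be other invertible weights, and put
$M_j=\pi_j^{-s}\sigma_j^{2s}\pi_j^{-s}$. The logarithm of $\bigotimes_jM_j^{-1}$ is
$-\sum_j\log M_j$. Jensen's inequality therefore gives
\begin{equation}
\log\frac{\|\bm\sigma^{-s}u\|^2}{\|v\|^2}
=\log\frac{\langle v,\bigotimes_jM_j^{-1}v\rangle}{\|v\|^2}
\geq-\sum_{j=1}^d\tr\big(\rho_j(v)\log M_j\big).
\label{jensen}
\end{equation}
If \eqref{selfc} holds, Lemma \ref{lem:log} shows that the right-hand side is
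positive unless $\sigma_j=\pi_j$ for all $j$. A self-consistent representation is
thus a strict global minimizer, and there can be only one.
\end{proof}

\paragraph{Remark} Let $d=2$, and let $u$ have finitely many Schmidt coefficients
$\lambda_k$. Then \eqref{selfc} is solved by the Schmidt modes, with $w_{1,k}=w_{2,k}$
proportional to $\lambda_k^{2/(1+4s)}$, and $[u]_s=\|u\|_{2/(1+4s)}$. The construction
therefore reduces to the classical one for two variables.

\subsection{Error analysis and thresholding}

A set $\mathcal I\subset\mathbb N^d$ is \emph{downward closed} if $k\in\mathcal I$
and $k'\leq k$ componentwise imply $k'\in\mathcal I$. These are the index sets of
generalized sparse grids. Once the weights are available, the familiar hyperbolic
cross arguments \cite{BT,CD} apply to the computed modes.

\begin{theorem}
\label{thm:error}
Let $0<[u]_s<\infty$ and $N\geq1$.
\begin{itemize}
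\item[(i)] For a minimizing representation, the set
$\mathcal I_N=\{k:w_{1,k_1}\cdots w_{d,k_d}\geq1/N\}$ is downward closed and has at
most $N$ elements. The orthogonal projection $u_N$ of $u$ onto the products
$\psi_{1,k_1}\otimes\cdots\otimes\psi_{d,k_d}$, $k\in\mathcal I_N$, satisfies
\begin{equation}
\|u-u_N\|\leq N^{-s}[u]_s .
\label{main}
\end{equation}
\item[(ii)] The function $u_N$ is a sum of at most $dN^{(d-1)/d}$ mutually orthogonal
separated terms. Hence $K\geq d$ such terms give an error of at most
$(d/K)^{sd/(d-1)}[u]_s$.
\item[(iii)] In the recursion \eqref{series}, use at each node the $x_j$-modes of a
minimizing representation of the function carried by that node. Then
$\sum\Lambda^{2\alpha}\leq[u]_s^{2\alpha}$, and so $\mathcal E_N(u)\leq N^{-s}[u]_s$.
\end{itemize}
Parts (i) and (ii) hold for any representation $u=\bm\pi^sv$, with $\|v\|$ in place
of $[u]_s$.
\end{theorem}

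\begin{proof}
The numbers $w_k=\prod_jw_{j,k_j}$ are nonincreasing in each index and sum to one.
The coefficients of $u$ are those of $v$ multiplied by $w_k^s$. This proves (i).

For (ii), assign to each $k\in\mathcal I_N$ a variable $j$ for which $w_{j,k_j}$ is
smallest. Then $\prod_{i\neq j}w_{i,k_i}\geq N^{-(d-1)/d}$. For each $j$, at most
$N^{(d-1)/d}$ tuples $(k_i)_{i\neq j}$ have this property. The terms that share $j$
and this tuple add up to one separated term, and different groups are orthogonal.

For (iii), let a node carry $\Psi$, with minimizing representation $\bm\pi^sv$. Let
$\Psi_i$ and $v_i$ be the coefficients of $\Psi$ and $v$ along $\psi_{j,i}$. The
remaining weights show that $[\Psi_i]_s\leq w_{j,i}^s\|v_i\|$. Since
$2s\alpha=1-\alpha$, H\"older's inequality gives
\[
\sum_i[\Psi_i]_s^{2\alpha}\leq\sum_iw_{j,i}^{1-\alpha}\|v_i\|^{2\alpha}
\leq\|v\|^{2\alpha}=[\Psi]_s^{2\alpha}.
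\]
We iterate down the tree, use $\|\Psi\|\leq[\Psi]_s$ at the leaves, and apply
\eqref{stechkin}.
\end{proof}

By Lemma \ref{lem:basic}(i), the modes exploit any tensor product smoothness of $u$
without being told in which bases it holds. For example, if $t>s$ and $\zeta$ is the
Riemann zeta function, then
\begin{equation}
[u]_s\leq\zeta(t/s)^{sd}\,\|u\|_{\Hm{t}},
\label{embed}
\end{equation}
and this remains true with arbitrary orthonormal bases in place of $(e_k)$. Suppose
next that the factor $k_j^t$ in the norm is replaced by $k_j^t/\beta_j$ for
$k_j\geq2$, where $\beta_j>0$. The constant in \eqref{embed} is then at most
$\exp\big(s\zeta(t/s)\sum_j\beta_j^{1/s}\big)$. If the sum is bounded independently of
$d$, so are both the rate and the constant in \eqref{main}. On the same classes, the
exponent of the $L^2$ recursion is $\gamma(t,d)$, which tends to zero.

\paragraph{Remark} No method can improve the exponent $sd/(d-1)$ in (ii). This follows
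by letting $t\downarrow s$ in \eqref{embed} and using the lower bound $cK^{-td/(d-1)}$
for $K$ separated terms on the unit ball of $\Hm{t}$ \cite{Malykhin}.

\medskip
The estimate \eqref{main} also has a converse for individual functions. Let
$\mathcal B_N(u)$ be the infimum of the errors of all expansions on downward closed
sets with at most $N$ elements, over all orthonormal bases of $H_1,\dots,H_d$. The
bases may depend on both $u$ and $N$.

\begin{corollary}
\label{cor:best}
For every $u\in H$, with the convention $\sup\emptyset=0$,
\[
\sup\{t>0:\mathcal B_N(u)=O(N^{-t})\}=\sup\{s>0:[u]_s<\infty\}.
\]
If $u\neq0$ and $s>0$ is smaller than this number, the modes of a minimizing
representation of order $s$ give the rate $O(N^{-s})$.
\end{corollary}

\begin{proof}
In view of \eqref{main}, it suffices to show that $\mathcal B_N(u)=O(N^{-t})$ implies
$[u]_s<\infty$ for $s<t$. For $m\geq1$ choose an expansion $u_m$ with error
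$O(2^{-mt})$ on a downward closed set with at most $2^m$ elements, in bases
$(\varphi^m_{j,k})_k$. All its indices satisfy $k_1\cdots k_d\leq2^m$.

For each $j$, list the vectors $\varphi^m_{j,k}$ in order of increasing $m^2k$, and
orthonormalize the list, omitting dependent vectors. At most $2L$ pairs $(m,k)$
satisfy $m^2k\leq L$. Hence $\varphi^m_{j,k}$ lies in the span of the first $2m^2k$
new vectors. In the new bases, $u_m$ is supported on $k_1\cdots k_d\leq(2m^2)^d2^m$,
so the coefficients of $u$ outside this set have $\ell^2$ norm $O(2^{-mt})$. Summing
over $m$ shows that $\sum_k(k_1\cdots k_d)^{2t'}|\widehat u_k|^2<\infty$ for every
$t'<t$. We now apply \eqref{embed} with an exponent $t'\in(s,t)$.
\end{proof}

\subsection{Computational aspects}

Let $\dim H_j\leq n$, where $n\geq2$. By Lemma \ref{lem:basic}(ii), orthogonal
projection of a function onto such a tensor product discretization does not increase
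$[u]_s$. Choose a tolerance $0<\delta\leq1$, and put $\epsilon=\theta\delta^2/(32s)$.
Note that $\epsilon\leq\delta^2/16$.

\paragraph{\bf Algorithm} Start from $\pi_j=I/\dim H_j$, and repeat the following steps.
\begin{enumerate}
\item Form $v=\bm\pi^{-s}u$ and the matrices $\rho_1(v),\dots,\rho_d(v)$.
\item If $\|\rho_j(v)-\pi_j\|_1\leq\delta$ for all $j$, stop.
\item Otherwise choose $j$ for which this fails. Replace $\pi_j$ by
$(\pi_j^+)_{(\epsilon)}$, as defined in \eqref{update} and \eqref{reg}.
\end{enumerate}

\begin{theorem}
\label{thm:alg}
For every $u\neq0$, the algorithm stops after at most $16sd\log n/(\theta\delta^2)$
updates. Its final representation satisfies
\[
\|v\|\leq(n/\epsilon)^{2sd\delta}\,[u]_s .
\]
In particular, for fixed $s$, one obtains $\|v\|\leq2[u]_s$ within
$O(d^3\log^3(nd))$ updates.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:step} and \eqref{reg}, each update decreases $\log\|v\|^2$ by at
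least $\theta\delta^2/4-4s\epsilon=\theta\delta^2/8$. Initially
$\|v\|\leq n^{sd}\|u\|$, and always $\|v\|\geq\|u\|$. This bounds the number of updates.

Let $\sigma_j$ be the minimizing weights, regularized by \eqref{reg}. Then
$\|\bm\sigma^{-s}u\|\leq e^{2sd\epsilon}[u]_s$. The spectra of $\pi_j$ and $\sigma_j$
lie in $[\epsilon/n,1]$, so the matrices in \eqref{jensen} satisfy
$\|\log M_j\|\leq2s\log(n/\epsilon)$. When the algorithm stops, Lemma \ref{lem:log} gives
\[
\tr\big(\rho_j(v)\log M_j\big)\leq\tr\big((\rho_j(v)-\pi_j)\log M_j\big)
\leq2s\delta\log(n/\epsilon).
\]
Substituting into \eqref{jensen}, which holds for all invertible weights, we find
\[
\log\frac{\|v\|}{[u]_s}\leq2sd\epsilon+sd\delta\log(n/\epsilon)
\leq2sd\delta\log(n/\epsilon).
\]
The last assertion follows by taking $\delta=c/(d\log(nd))$, with a sufficiently small
constant $c$ depending only on $s$.
\end{proof}

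\paragraph{Remark} Suppose that $u$ is given in the standard TT format \cite{Oseledets}
with ranks at most $r$. Then $v$ has the same ranks, and all the matrices $\rho_j(v)$
can be formed in $O(d(nr^3+n^2r^2))$ operations. The rest of an update requires $O(d)$
products and eigendecompositions of matrices of size at most $n$. The set $\mathcal I_N$
is found by increasing one index at a time from $(1,\dots,1)$, and each coefficient is a
product of $d$ small matrices. For fixed $s$, an expansion with error at most
$2N^{-s}[u]_s$ is thus computed at a cost polynomial in $d$, $n$, $r$ and $N$. This count
assumes exact arithmetic and exact eigendecompositions.

\section{Self-consistent decomposition of solutions to high-dimensional PDEs}
\label{sec:pde}

We now show that $[u]_s$ is controlled by equations for which no smoothness in a fixed
basis is available. Consider, for $0\leq t\leq T$,
\begin{equation}
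\frac{\partial u}{\partial t}=\sum_{j=1}^d\big(L_j+K_j(t)\big)u
+\sum_l\Big(\bigotimes_{j\in S_l}B_{lj}(t)\Big)u,\qquad u(0)=u_0 .
\label{pde}
\end{equation}
We make the following assumptions.
\begin{itemize}
\item Each $L_j$ generates a strongly continuous contraction semigroup on $H_j$, and
$\sum_jL_j$ denotes the generator of the product semigroup.
\item The operators $K_j(t)$ and $B_{lj}(t)$ on $H_j$ are bounded and norm continuous in
$t$, and ${\rm Re}\langle f,K_j(t)f\rangle\leq0$ for all $f$.
\item Each set $S_l$ contains at most $q$ variables, and the series
$\Gamma(t)=\sum_l\prod_{j\in S_l}\|B_{lj}(t)\|$ converges uniformly on $[0,T]$.
\end{itemize}

The operator $\pi_j^{-s}B\pi_j^s$ can have arbitrarily large norm even when $\|B\|=1$.
Self-consistency allows us to bound its expectation nevertheless.

\begin{lemma}
\label{lem:three}
Let $H$ be finite-dimensional, let $\|v\|=1$, and suppose that all $\pi_j=\rho_j(v)$ are
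invertible. If $|S|\leq q$ and $s\leq1/(2q)$, then
\[
\Big|\Big\langle v,\bigotimes_{j\in S}(\pi_j^{-s}B_j\pi_j^s)\,v\Big\rangle\Big|
\leq\prod_{j\in S}\|B_j\|.
\]
\end{lemma}

\begin{proof}
We may complexify the spaces and assume $\|B_j\|=1$. Take the inner product linear in its
second argument. For $z\in\mathbb C^S$ put $X_j=\pi_j^{-z_j}B_j\pi_j^{z_j}$ and
$f(z)=\langle v,\bigotimes_{j\in S}X_jv\rangle$. This function is entire, and it is
bounded when ${\rm Re}\,z$ is bounded. If ${\rm Re}\,z_j=0$, then $\|X_j\|=1$. If
${\rm Re}\,z_j=1/2$, then
\[
\|X_j^*v\|^2=\tr(\pi_jX_jX_j^*)=\tr(B_j\pi_jB_j^*)\leq1 .
\]
Hence $|f(z)|\leq1$ whenever ${\rm Re}\,z$ is a vertex of the simplex
$\{x\geq0:\sum_jx_j\leq1/2\}$. By the three-lines theorem, the set of $x$ such that
$|f|\leq1$ on ${\rm Re}\,z=x$ is convex. It therefore contains $(s,\dots,s)$.
\end{proof}

\begin{theorem}
\label{thm:pde}
Let $0<s\leq1/(2q)$ and $[u_0]_s<\infty$. Under the assumptions above, the mild solution
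of \eqref{pde} satisfies
\begin{equation}
[u(t)]_s\leq\exp\Big(\int_0^t\Gamma(t')\,dt'\Big)\,[u_0]_s .
\label{gronwall}
\end{equation}
For $d=q\geq2$ and $s>1/(2q)$, the quantity $[u(t)]_s$ admits no bound in terms of
$\Gamma$ and $[u_0]_s$.
\end{theorem}

\begin{proof}
We first show that a single constant term $B=\bigotimes_{j\in S}B_j$, with $|S|\leq q$
and $b=\prod_j\|B_j\|$, satisfies
\begin{equation}
[e^{tB}u]_s\leq e^{tb}[u]_s,\qquad t\geq0 .
\label{single}
\end{equation}
Suppose that $H$ is finite-dimensional. By Lemma \ref{lem:basic}(ii), we may enlarge the
$H_j$ to a common dimension and extend the $B_j$ by zero. Call $u$ regular if all its
correlation operators are invertible. The tensors that are not regular form the zero set
of a real polynomial, which does not vanish at $\sum_ke_k^{\otimes d}$. Regular tensors
are therefore dense. If $u$ is regular, then by analyticity so is $u(t)=e^{tB}u$, except
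at isolated times.

At a regular time $t$, let $u(t)=\bm\pi^sv$ be the minimizing representation. Its weights
are invertible. We have $[u(t')]_s\leq\|\bm\pi^{-s}u(t')\|$, with equality at $t'=t$. By
Theorem \ref{thm:sc} and Lemma \ref{lem:three}, the upper right Dini derivative satisfies
\[
D^+\log[u(t)]_s\leq\frac{{\rm Re}\langle v,\bm\pi^{-s}B\bm\pi^sv\rangle}{\|v\|^2}\leq b .
\]
The continuity of $[\,\cdot\,]_s$ gives \eqref{single}, first for regular $u$ and then for
all $u$.

In infinite dimensions, compress $u$ and the $B_j$ by finite-rank orthogonal projections
that increase to the identity in each variable. This increases neither $[u]_s$ nor $b$.
The compressed solutions converge in $H$, so \eqref{single} follows by lower
semicontinuity.

Next, the semigroups generated by $\sum_jL_j$ and by a constant $K_j$ do not increase
$[\,\cdot\,]_s$, again by Lemma \ref{lem:basic}(ii). We add the bounded terms one at a
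time, using the Trotter formula $e^{t(A+B)}u=\lim_m(e^{tA/m}e^{tB/m})^mu$. It holds when
$A$ generates a quasi-contractive semigroup and $B$ is bounded \cite{EN}. Together with
lower semicontinuity, this proves \eqref{gronwall} for finitely many terms with piecewise
constant coefficients. In general, the bounded part of \eqref{pde} is a uniform limit of
such operators. The solutions converge by Duhamel's formula, and lower semicontinuity gives
\eqref{gronwall}.

For the last assertion, take $u_0=e_1^{\otimes q}$ and the operator
$M^{-1}\sum_{m=2}^{M+1}(e_me_1^*)^{\otimes q}$. Then $\Gamma=[u_0]_s=1$ and
$u(1)=u_0+g$, where $g=M^{-1}\sum_{m=2}^{M+1}e_m^{\otimes q}$. The weights $I/M$ on
${\rm span}\{e_2,\dots,e_{M+1}\}$ are self-consistent for $g$. By Lemma
\ref{lem:basic}(ii) and Theorem \ref{thm:sc}, $[u(1)]_s\geq[g]_s=M^{qs-1/2}$. This is
unbounded as $M\to\infty$ when $s>1/(2q)$.
\end{proof}

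\subsection{An example: Schr\"odinger equation with pair interactions}

On $\mathbb T^d$ consider
\[
i\frac{\partial u}{\partial t}=\sum_{j=1}^dh_ju+\sum_{j<l}V_{jl}(x_j,x_l)u ,
\]
where the $h_j$ are arbitrary self-adjoint operators on $L^2(\mathbb T)$. Let $\Gamma$ be
the sum of the moduli of all Fourier coefficients of all the $V_{jl}$, and assume that it
is finite. Let $u_0$ be any product of unit vectors, so that $[u_0]_s=1$. Theorems
\ref{thm:error} and \ref{thm:pde}, with $q=2$, give
\[
\|u(t)-u_N(t)\|\leq e^{\Gamma t}N^{-1/4}.
\]
The dimension enters only through $\Gamma$. The bound is uniform over masses, external
potentials and initial factors, however oscillatory these are. It is unchanged if $h_j$ is
supplemented by a nonlinear Hartree potential, i.e., the convolution of a bounded real
kernel with the $j$th marginal of $|u|^2$. Along a solution, such a potential is an
admissible term $K_j(t)$. Pointwise nonlinearities such as $|u|^2u$ are not covered.

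\paragraph{Remark} For $d=q=2$ and $s=1/4$, inequality \eqref{gronwall} is the elementary
growth bound for the nuclear norm. In general it is a multivariate relative of
entanglement rate bounds \cite{AMV}. For separated initial data, random sampling of the
Dyson series gives the rate $N^{-1/2}$ with unrelated, non-orthogonal products. Theorem
\ref{thm:pde} provides instead a single orthonormal basis for each variable and a downward
closed index set.

\paragraph{Remark} Inequality \eqref{gronwall} also holds for the dynamically orthogonal
Tucker approximation \cite{KL} of \eqref{pde}, for any ranks, as long as it exists with
modes continuous in the graph norms of the $L_j$. Indeed, its core solves an equation of
the form \eqref{pde} with all operators compressed to the current modes. Compression
preserves dissipativity and does not increase $\Gamma$. After a rotation of the modes, $N$
entries of the core therefore reproduce this approximation within
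$N^{-s}\exp(\int_0^t\Gamma)[u_0]_s$.

\section{Summary}
\label{sec:sum}

We determined the large-$d$ behavior of the convergence exponent of the recursive $L^2$
bi-orthogonal decomposition on the TT tree. Under mixed smoothness $s$ it is asymptotic to
$\sqrt{s/(2d)}$. We then showed that the loss with dimension disappears when the inner
products are chosen self-consistently. The resulting modes give the error bound
$N^{-s}[u]_s$, and they match the best sparse grid exponent of each function up to an
arbitrarily small loss. In finite-dimensional spaces the decomposition is unique, and for
fixed $s$ an iteration of one-dimensional eigenvalue problems reaches the minimum up to a
factor two in polynomially many steps. For summable bounded separable interactions among
at most $q$ variables, $[u]_s$ satisfies a Gronwall inequality up to the threshold
$s=1/(2q)$, which is sharp for $q\geq2$. Uniqueness in infinite dimensions, and the design
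of a convergent propagator that works directly with the truncated expansion, remain open.

\end{document}
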